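# A Short Convergence Proof for a General Penalty Method and a General Regularization Method for Cardinality-Constrained Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Broesamle's penalty and regularization methods for the continuous reformulation of cardinality-constrained optimization problems. Under his structural condition on the penalty and regularization function, he proved that a feasible limit of KKT points of the subproblems is M-stationary if it satisfies CC-MFCQ. We give one short proof of this result for both methods. It rests on a linear identity, obtained by testing the stationarity equation of the auxiliary variables with a fixed iterate. With a brief additional argument, CC-MFCQ can be replaced by CC-quasinormality. In particular, no constraint qualification is needed if the standard constraints are affine.

**Keywords:** Cardinality constraint, Penalty method, Regularization method, M-stationarity, Quasinormality, Convergence

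## 1 Introduction

This paper concerns nonlinear programs in which only a limited number of variables may be nonzero. Such cardinality-constrained optimization problems (CCOPs) occur in portfolio selection [1], statistics and signal processing; see [2] for a survey.

We write $e$ for the all-ones vector and $e_i$ for the $i$-th unit vector. Further, $\operatorname{supp}(x)=\{i: x_i\ne0\}$ and $\|x\|_0=|\operatorname{supp}(x)|$. The problem is

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad \|x\|_0\le S, \tag{CCOP}
$$

where $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^p$ are continuously differentiable and $S$ is an integer with $1\le S<n$.

A continuous reformulation with auxiliary variables $y$ and constraints $x_iy_i=0$ was developed in [3, 4]. The regularization method of [3] yields M-stationary limits under the constraint qualification CC-CPLD. For a Scholtes-type regularization, Branda, Bucher, Červinka and Schwartz [5] obtained S-stationary limits under the stronger CC-MFCQ; see also [6] for an analysis under a linear independence condition. A penalty method for the case $x\ge0$ appears in [7].

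Broesamle [8] introduced a penalty method and a regularization method that need no sign restriction on $x$. Both use a general function $\phi$, subject to a condition modelled on Hu and Ralph [9]. His main results [8, Theorems 3.7 and 4.1] state that a feasible limit of KKT points of the subproblems is M-stationary if it satisfies CC-MFCQ.

The difficulty is to show that the limiting multiplier of $x_i$ vanishes when $x_i^*\neq0$. The proofs in [5, 8] use an argument that [5] traces to work on chance constraints [10]. Inside a proof by contradiction that the multipliers are bounded, they assume that the claim fails at some index. They deduce that the constraint on $e^Ty$ is active and extract a subsequence along which one component of $y^k$ decreases. They then find a second component that increases, and estimate the quotient of the two associated multipliers. The argument is needed again for the limit of the bounded multipliers, and in [8] it is carried out separately for each method.

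We replace this argument by the identity (5) below. It requires no second index, no monotone subsequence and no analysis of the individual multipliers of the constraints on $y$. The complete proof of both theorems consists of Lemma 3.2 and the few lines following Theorems 3.3 and 4.1. The auxiliary multiplier $\gamma$ and the two limits in Condition 3.1 C) are taken from [5, 8], and the normalization of multipliers is classical. The identity expresses the standard fact that a linear function is constant on a face to which its gradient is normal. We are not aware of an earlier use of it for these convergence theorems.

Section 2 collects the definitions. Sections 3 and 4 treat the penalty method and the regularization method. Section 5, which is not needed for the theorems of [8], weakens CC-MFCQ to CC-quasinormality.

## 2 Preliminaries

### 2.1 Nonlinear programming

We denote by $\nabla g(x)$ and $\nabla h(x)$ the matrices with columns $\nabla g_i(x)$ and $\nabla h_i(x)$, and put $X=\{x: g(x)\le0,\ h(x)=0\}$. KKT points are understood in the usual sense.

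We use the Mangasarian–Fromovitz constraint qualification (MFCQ) in its equivalent dual form. It requires that no nontrivial linear combination of the gradients of the active constraints vanishes if its coefficients for the inequalities are nonnegative.

### 2.2 The continuous reformulation

Let

$$
Y=\{y\in\mathbb R^n: 0\le y\le e,\ e^Ty\ge n-S\},
$$

and abbreviate these $2n+1$ inequalities as $Dy\le c$. The reformulation of [3] is

$$
\min_{x,y} f(x)\quad\text{s.t.}\quad x\in X,\quad y\in Y,\quad x_iy_i=0\quad(i=1,\dots,n). \tag{CCOP-NLP}
$$

We put $I_0(x)=\{i:x_i=0\}$. The following system, with $\alpha\ge0$, appears throughout:

$$
\alpha\nabla f(x)+\nabla g(x)\lambda+\nabla h(x)\mu+\gamma=0,\qquad \lambda\ge0,\qquad \lambda_ig_i(x)=0\ \text{ for all } i. \tag{1}
$$

**Definition 2.1** ([3, 4]) Let $(x^*,y^*)$ be feasible for (CCOP-NLP).

a) The point is *M-stationary* if (1) has a solution at $x^*$ with $\alpha=1$ and $\operatorname{supp}(\gamma)\subseteq I_0(x^*)$.

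b) It is *S-stationary* if (1) has a solution at $x^*$ with $\alpha=1$ and $\operatorname{supp}(\gamma)\subseteq\operatorname{supp}(y^*)$.

c) An *abnormal multiplier* is a vector $(\lambda,\mu,\gamma)\ne0$ that solves (1) at $x^*$ with $\alpha=0$ and $\operatorname{supp}(\gamma)\subseteq I_0(x^*)$. The point satisfies *CC-MFCQ* if there is no abnormal multiplier.

## 3 The penalty method

For $\rho>0$, the penalty subproblem of [8] is

$$
\min_{x,y}\ f(x)+\rho\sum_{i=1}^n\phi(x_i,y_i)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad Dy\le c. \tag{PEN($\rho$)}
$$

### 3.1 Penalty term

Let $\phi_1$ and $\phi_2$ denote the partial derivatives of $\phi$. For the rest of the paper we assume [8, Condition 3.1]. It is needed only on the strip $\Sigma=\mathbb R\times[0,1]$, where it reads as follows.

**Condition 3.1** *The function $\phi:\mathbb R^2\to\mathbb R$ is continuously differentiable and has the following properties for $(a,b)\in\Sigma$.*

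A) *$\phi(a,b)=0$ if $ab=0$, and $\phi(a,b)>0$ otherwise.*

B) *$\phi_1(a,0)=0$ and $\phi_2(0,b)=0$. If $ab\ne0$, then $\phi_1(a,b)\ne0$ and $\phi_2(a,b)>0$.*

C) *Along sequences in $\Sigma$ with $ab\ne0$, we have $\phi_1/\phi_2\to0$ if the limit is $(a^*,0)$ with $a^*\neq0$, and $\phi_2/\phi_1\to0$ if the limit is $(0,b^*)$ with $b^*>0$.*

An example is $\phi(a,b)=a^2b^2$. By B) and continuity, $\phi_2\ge0$ on $\Sigma$. Moreover, within $\Sigma$,

$$
\phi_1=o(\phi_2)\quad\text{as }(a,b)\to(a^*,0),\ a^*\ne0, \tag{2a}
$$

$$
\phi_2=o(|\phi_1|)\quad\text{as }(a,b)\to(0,b^*),\ b^*>0. \tag{2b}
$$

Off the coordinate axes this is C). On the axis through the limit point, the left-hand side vanishes by B).

### 3.2 Properties of the penalty subproblems

We call $(x,y)\in X\times Y$ a *weighted KKT point* if there are vectors $\lambda,\mu,\gamma,\eta,\nu,w$ that satisfy (1) with $\alpha=1$, together with

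$$
(\gamma_i,\eta_i)=w_i\nabla\phi(x_i,y_i)^T,\qquad w_i\ge0\qquad\text{for all } i, \tag{3}
$$

$$
\eta+D^T\nu=0,\qquad \nu\ge0,\qquad \nu_j(Dy-c)_j=0\qquad\text{for all } j. \tag{4}
$$

For $w=\rho e$, these are exactly the KKT conditions of (PEN($\rho$)). Note that $\eta\ge0$, since $\phi_2\ge0$.

**Lemma 3.2** *Let $(x^k,y^k)\in\mathbb R^n\times Y$ converge to $(x^*,y^*)$, where $x_i^*y_i^*=0$ for all $i$. Let $(\gamma^k,\eta^k,\nu^k,w^k)$ satisfy (3) and (4) at $(x^k,y^k)$, and let $\gamma^k\to\gamma$. Then $\operatorname{supp}(\gamma)\subseteq I_0(x^*)$.*

*Proof* After passing to a subsequence and renumbering, the same inequalities of $Dy\le c$ are active at all $y^k$, $k\ge1$. They are also active at $y^*$. Hence $(\nu^k)^TD(y^1-y^*)=0$, and (4) gives

$$
\sum_{i=1}^n\eta_i^k\,y_i^1=\sum_{i=1}^n\eta_i^k\,y_i^*\qquad\text{for all }k. \tag{5}
$$

If $y_i^*>0$, then $x_i^*=0$, so $\eta_i^k=o(|\gamma_i^k|)$ by (2b). Thus the right-hand side of (5) tends to zero. The terms on the left are nonnegative, so $\eta_i^ky_i^1\to0$ for every $i$.

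Now let $x_i^*\ne0$, so that $y_i^*=0$. If $y_i^1>0$, then $\eta_i^k\to0$, and (2a) gives $\gamma_i^k\to0$. If $y_i^1=0$, then $y_i^k=0$ for all $k$ by the choice of the subsequence, and B) gives $\gamma_i^k=0$. In both cases $\gamma_i=0$. □

The point of using the fixed iterate $y^1$ in (5) is that it has the same support as $y^k$, while its positive entries do not shrink with $k$.

### 3.3 Convergence result

The next theorem contains [8, Theorem 3.7].

**Theorem 3.3** *Let $(x^k,y^k)$ be weighted KKT points, for instance KKT points of (PEN($\rho^k$)) with arbitrary $\rho^k>0$. Suppose that they converge to a point $(x^*,y^*)$ that is feasible for (CCOP-NLP) and satisfies CC-MFCQ. Then $(x^*,y^*)$ is M-stationary.*

*Proof* Divide (1), (3) and (4) at $(x^k,y^k)$ by $\|(1,\lambda^k,\mu^k,\gamma^k)\|$. The rescaled multipliers solve the same system with some $\alpha^k>0$, and now $\|(\alpha^k,\lambda^k,\mu^k,\gamma^k)\|=1$. Along a subsequence, these vectors converge to a unit vector $(\alpha,\lambda,\mu,\gamma)$.

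By continuity, this vector solves (1) at $x^*$. By Lemma 3.2, $\operatorname{supp}(\gamma)\subseteq I_0(x^*)$. CC-MFCQ therefore excludes $\alpha=0$, and division by $\alpha$ gives M-stationarity. □

We also recover [8, Corollary 3.8], by an observation from [11, Proposition 2.3].

**Corollary 3.4** *Under the assumptions of Theorem 3.3, there is a vector $z^*$ such that $(x^*,z^*)$ is S-stationary.*

*Proof* Let $z_i^*=1$ for $i\in I_0(x^*)$ and $z_i^*=0$ otherwise. Since $y^*\le z^*\le e$, the point $(x^*,z^*)$ is feasible. Since $\operatorname{supp}(z^*)=I_0(x^*)$, its S-stationarity is the M-stationarity of $(x^*,y^*)$. □

## 4 The regularization method

For $t>0$, the regularized problem of [8] is

$$
\min_{x,y} f(x)\quad\text{s.t.}\quad g(x)\le0,\quad h(x)=0,\quad Dy\le c,\quad \phi(x_i,y_i)\le t\quad(i=1,\dots,n). \tag{REG($t$)}
$$

The following statement combines [8, Theorem 4.1 and Corollary 4.2].

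**Theorem 4.1** *Let $t^k\downarrow0$, and let $(x^k,y^k)$ be KKT points of (REG($t^k$)) converging to $(x^*,y^*)$. Then $(x^*,y^*)$ is feasible for (CCOP-NLP). If it satisfies CC-MFCQ, then it is M-stationary, and $(x^*,z^*)$ is S-stationary for some $z^*$.*

*Proof* The set $X\times Y$ is closed and $\phi(x_i^*,y_i^*)\le0$, so the limit is feasible by A). Each $(x^k,y^k)$ is a weighted KKT point, with $w_i^k$ the multiplier of the constraint $\phi(x_i,y_i)\le t^k$. Apply Theorem 3.3 and Corollary 3.4. □

Lemma 3.2 also gives the regularity of the subproblems, which has a separate proof in [8, Theorem 4.3].

**Theorem 4.2** *Let $(x^*,y^*)$ be feasible for (CCOP-NLP) and satisfy CC-MFCQ. Then it has a neighbourhood $U$ such that, for every $t>0$, MFCQ holds at all feasible points of (REG($t$)) in $U$.*

*Proof* Otherwise there are $t^k>0$ and feasible points $(x^k,y^k)\to(x^*,y^*)$ of (REG($t^k$)) at which MFCQ fails. At each of them, (1), (3) and (4) have a solution with $\alpha=0$ and $(\lambda^k,\mu^k,\nu^k,w^k)\ne0$, where $w_i^k=0$ unless $\phi(x_i^k,y_i^k)=t^k$.

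We claim that $(\lambda^k,\mu^k,\gamma^k)\ne0$. By A) and B), $w_i^k>0$ implies $\gamma_i^k\ne0$. So if the claim failed, we would have $w^k=0$ and hence $D^T\nu^k=0$. The point $\hat y=(1-\frac1{2n})e$ satisfies $D\hat y<c$, and

$$
0=(\nu^k)^TD(y^k-\hat y)=(\nu^k)^T(c-D\hat y)
$$

would force $\nu^k=0$ as well. This proves the claim.

Scale so that $\|(\lambda^k,\mu^k,\gamma^k)\|=1$. By continuity and Lemma 3.2, any accumulation point of these vectors is an abnormal multiplier. This contradicts CC-MFCQ. □

## 5 Convergence under a weaker constraint qualification

If the constraints include $x\ge0$, as in the portfolio problems of [8, Section 5.3], then CC-MFCQ fails at every feasible point. Indeed, some $x_i^*$ is zero, and the gradient $-e_i$ of its sign constraint cancels $\gamma=e_i$. The following weaker condition covers those problems.

**Definition 5.1** ([11]) A feasible point $(x^*,y^*)$ of (CCOP-NLP) is *CC-quasinormal* if there is no abnormal multiplier $(\lambda,\mu,\gamma)$ for which some sequence $u^k\to x^*$ satisfies, for all $k$,

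$$
\lambda_ig_i(u^k)>0\ \text{ if }\lambda_i\neq0,\qquad
\mu_ih_i(u^k)>0\ \text{ if }\mu_i\ne0,\qquad
\gamma_iu_i^k>0\ \text{ if }\gamma_i\ne0. \tag{6}
$$

CC-MFCQ clearly implies this condition. So does CC-CPLD, the assumption of [3]; see [11, 12]. The next proof adds two standard devices to that of Theorem 3.3: a Carathéodory reduction, and a perturbation of the kind used for enhanced KKT conditions (cf. [13]).

**Theorem 5.2** *Theorem 3.3, Corollary 3.4 and Theorem 4.1 remain true with CC-quasinormality in place of CC-MFCQ.*

*Proof* It suffices to treat Theorem 3.3. Keeping $\gamma^k$ fixed, choose $(\lambda^k,\mu^k)$ in (1) with minimal support. The gradients $\nabla g_i(x^k)$ and $\nabla h_i(x^k)$ with nonzero multipliers are then linearly independent. Otherwise we could move $(\lambda^k,\mu^k)$ along a linear dependence until the first of its nonzero entries vanishes.

Construct $(\alpha,\lambda,\mu,\gamma)$ as in the proof of Theorem 3.3, and suppose that $\alpha=0$. Then $(\lambda,\mu,\gamma)$ is an abnormal multiplier. Let $k$ be so large that each of its nonzero entries has the same sign as the corresponding entry of $(\lambda^k,\mu^k,\gamma^k)$.

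First, $\phi_1(a,b)\ne0$ implies $a\phi_1(a,b)>0$ on $\Sigma$. Indeed, $b>0$ by B), and $a\ne0$ because $0$ minimizes $\phi(\cdot,b)$. For some $\theta\in(0,1)$ we have $0<\phi(a,b)=a\phi_1(\theta a,b)$, and by B) the function $\phi_1(\cdot,b)$ has no zero between $\theta a$ and $a$. Hence (3) gives $\gamma_ix_i^k>0$ whenever $\gamma_i\ne0$.

Second, the functions $g_i$ with $\lambda_i\ne0$ and $h_i$ with $\mu_i\ne0$ vanish at $x^k$ and have linearly independent gradients there. Choose $d^k$ with $\nabla g_i(x^k)^Td^k=\lambda_i$ and $\nabla h_i(x^k)^Td^k=\mu_i$ for these indices. For sufficiently small $s_k>0$, the point $u^k=x^k+s_kd^k$ satisfies (6) and $\|u^k-x^k\|\le1/k$.

This contradicts CC-quasinormality. Thus $\alpha>0$, and the limit is M-stationary. □

**Corollary 5.3** *If $g$ and $h$ are affine, then Theorem 3.3, Corollary 3.4 and Theorem 4.1 hold without any constraint qualification.*

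*Proof* For an abnormal multiplier, the affine function $u\mapsto\lambda^Tg(u)+\mu^Th(u)+\gamma^Tu$ has zero gradient and vanishes at $x^*$. It is therefore identically zero, which rules out (6). So every feasible point is CC-quasinormal. □

## 6 Conclusions

The convergence theorems of [8] for both methods follow from the identity (5) and one normalization of the multipliers. Condition 3.1 and the feasibility of the limit of the penalty method are assumed as in [8], while CC-MFCQ can be weakened to CC-quasinormality. The identity does not use the particular form of the constraint $e^Ty\ge n-S$. Hence the conclusions on M-stationarity remain valid if further linear inequalities on $y$ are added to $Dy\le c$, such as separate cardinality bounds for groups of variables.
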